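# A Short Proof of the Frobenius Error Bound for Spatial Causal Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of chemical mixtures observe each location under one exposure combination and must impute its outcomes under the others. Zhou, Reich and Yang (2026) do so by weighted tensor completion with $k$ graph-Laplacian eigenvectors, and they state a five-term bound on the Frobenius error. We give an elementary proof of a three-term bound, using one inequality for vectors and one for matrices. When the fitted weights and entries are bounded and $k$ is not too large, it implies their bound, with the same dependence on the dimensions, ranks and propensity bounds. With $N$ units and $O$ outcomes, $k\le N/O$ is enough. A restriction is unavoidable: we show that the bound as printed, with no condition on $k$, fails for every estimator. The missing term has order $k/N$, and this order is sharp for the least-squares fit.

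## 1 Introduction

Per- and polyfluoroalkyl substances (PFAS) occur in drinking water in various combinations, and a water system reveals its disease rates under only one of them. The remaining rates are counterfactual. Estimating them is difficult because exposure and health both depend on geography in ways that are only partly measured. Zhou, Reich and Yang (2026), henceforth ZRY, arrange the potential outcomes in a low-rank tensor and represent the unmeasured confounders by Laplacian eigenvectors. Their main theorem bounds the Frobenius error of the completed tensor. In this work, we give a short proof of that bound and determine how many eigenvectors it can tolerate.

Tensor models for potential outcomes appear in Mandal and Parkes (2019), Agarwal et al. (2020) and Gao et al. (2025), and propensity-weighted completion is studied by Yang et al. (2021). More recently, Li and Ng (2026) use subspace information in tensor completion, and Mehrotra et al. (2026) treat unknown propensities when each entry has its own independent assignment. For completion by least squares, a standard route to error bounds is restricted strong convexity, proved by symmetrization, contraction and peeling (Negahban and Wainwright 2012; Klopp 2014).

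The only earlier proof of the ZRY bound that we know of is in their supplement, which was not available to us. Their main text indicates that it involves tensor spectral and nuclear norms and the estimation error of the propensity scores. All our comparisons concern Theorem 1 of that main text, which ZRY describe as a simplified version. The supplement may impose conditions that exclude our counterexamples.

Our argument needs none of the tools just listed. Each unit reveals all of its outcomes at one exposure, so the data form a *complete* noisy matrix of low rank. The error on observed entries is therefore a matrix denoising error, whatever the weights are. In addition, for a fixed exposure and outcome, the fitted values across units lie in a known linear space. A sampling inequality for that space then carries the error from observed to counterfactual entries.

The paper makes three contributions. First, we prove an explicit bound that holds simultaneously for all $k$ and all weights (Theorem 1). Second, we derive the ZRY bound from it under stated conditions on the weights, the fitted entries and $k$ (Theorem 2). Third, we show that the unrestricted statement is false, and that neither the condition on the entries nor the condition on $k$ can simply be dropped (Proposition 1). Thus what we prove is a corrected form of the printed theorem.

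Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in **Supplements A and B** below.

## 2 Spatial Causal Tensor Model

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The largest row norm of a matrix is $\|\cdot\|_{2,\infty}$. The mode-$j$ unfolding and product are $\mathcal X_{(j)}$ and $\times_j$ (Kolda and Bader 2009). For $\Omega\subseteq[N]=\{1,\dots,N\}$, the vector $\mathbf x_\Omega$ is the restriction of $\mathbf x$ to $\Omega$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

### 2.2 Potential Outcomes

There are $N$ units, $L\ge2$ exposure levels and $O$ outcomes, and we put $n=N+L+O$. The potential outcomes satisfy

$$
\mathcal Y=\mathcal Y^*+\mathcal E,\qquad
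\mathcal Y^*=\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3,\qquad
\mathbf U_1=\mathbf Z\boldsymbol\eta_Z+\mathbf S\boldsymbol\eta_S .
$$

Here $\mathcal G\in\mathbb R^{r_1\times r_2\times r_3}$. The covariates $\mathbf Z\in\mathbb R^{N\times r_1}$ are measured, and $\mathbf S\in\mathbb R^{N\times r_1}$ is not. All probabilities are conditional on $(\mathbf Z,\mathbf S)$. The entries of $\mathcal E$ are independent, and for some $\sigma>0$ they satisfy $\mathbb E\exp(\lambda\mathcal E_{i\ell o})\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

Unit $i$ receives exposure $\ell_i\in[L]$. For any $N\times L\times O$ tensor $\mathcal X$, let $\mathcal X^{\rm obs}$ be the $N\times O$ matrix with entries $\mathcal X_{i\ell_io}$.

### 2.3 Causal Assumptions

**Assumption 1 (SUTVA).** *The observed outcomes are $\mathcal Y^{\rm obs}$.*

**Assumption 2 (Latent Ignorability).** *Given $(\mathbf Z,\mathbf S)$, the exposures $\ell_1,\dots,\ell_N$ are independent of one another and of $\mathcal E$.*

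ZRY state ignorability unit by unit, and Assumption 2 makes the independence between units explicit. Without some such convention, all units could receive the same exposure.

**Assumption 3 (Latent Positivity).** *For all $i$ and $\ell$, we have $p_{\min}\le\mathbb P(\ell_i=\ell)\le p_{\max}$, where $0<p_{\min}<1/2$ and $p_{\max}\le1$.*

Any valid upper bound may serve as $p_{\max}$, including $1-p_{\min}$. Summing over $\ell$ shows that $L\le1/p_{\min}$.

### 2.4 The Estimating Procedure

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ be orthonormal eigenvectors of the normalized Laplacian of a connected graph on the units, in increasing order of eigenvalue. Let $V_k$ be the span of the columns of $\mathbf Z$ and $\boldsymbol\Phi_{1:k}=[\boldsymbol\phi_1,\dots,\boldsymbol\phi_k]$, so that $\dim V_k\le k+r_1$. Let $\mathcal F_k$ be the set of Tucker products with an $r_1\times r_2\times r_3$ core whose first factor has its columns in $V_k$.

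The first two steps of the ZRY procedure produce weights $w_i=1/\widehat\pi_i$, where $\widehat\pi_i$ is the fitted probability of the exposure that unit $i$ received. The third step minimizes

$$
\mathcal L(\mathcal X)=\sum_{i=1}^N w_i\sum_{o=1}^O(\mathcal Y_{i\ell_io}-\mathcal X_{i\ell_io})^2
$$

over $\mathcal F_k$. We allow any positive weights, with any dependence on the data, and set $\kappa=\max_iw_i/\min_iw_i$.

The truncated truth

$$
\mathcal Y^\circ=\mathcal G\times_1\big(\mathbf Z\boldsymbol\eta_Z+\boldsymbol\Phi_{1:k}\boldsymbol\Phi_{1:k}^\top\mathbf S\boldsymbol\eta_S\big)\times_2\mathbf U_2\times_3\mathbf U_3
$$

belongs to $\mathcal F_k$. By a *fit* we mean any $\widehat{\mathcal Y}\in\mathcal F_k$ such that

$$
\mathcal L(\widehat{\mathcal Y})\le\mathcal L(\mathcal Y^\circ). \tag{1}
$$

Every global minimizer is a fit. So is a minimizer under additional constraints, provided that $\mathcal Y^\circ$ satisfies them. We write $\Delta=\widehat{\mathcal Y}-\mathcal Y^*$.

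## 3 Theoretical Properties

### 3.1 Tensor Structural Assumptions

**Assumption 4 (Smooth Spatial Variables).** *Every column of $\mathbf S$ has the form $\sum_jc_j\boldsymbol\phi_j$ with $|c_j|\le C_Sj^{-s}$, where $s>1$.*

The exponent $s$ is the ratio $\alpha/\beta$ of ZRY. It controls the distance between $\mathcal Y^\circ$ and $\mathcal Y^*$.

**Assumption 5 (Incoherence).** *The factors $\mathbf U_1,\mathbf U_2,\mathbf U_3$ have orthonormal columns, and*

$$
\max\Big\{\frac N{r_1}\|\mathbf U_1\|_{2,\infty}^2,\frac L{r_2}\|\mathbf U_2\|_{2,\infty}^2,\frac O{r_3}\|\mathbf U_3\|_{2,\infty}^2\Big\}\le\mu_0,
\qquad
\max_j\|\mathcal G_{(j)}\|^2\le\frac{\mu_1^2NLO}{\mu_0^{3/2}(r_1r_2r_3)^{1/2}} .
$$

Orthonormality forces $\mu_0\ge1$. These two assumptions enter our bounds through

$$
B=\mu_1\mu_0^{3/4}(r_1r_2r_3)^{1/4},\qquad \gamma=\mu_1C_S\|\boldsymbol\eta_S\| .
$$

We also use the abbreviations

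$$
r=r_3\wedge(r_1r_2),\qquad \bar r=r_1\vee r_2\vee r_3,\qquad
\rho=\frac{(r_1\wedge k)r_2r_3}{\max\{r_1\wedge k,r_2,r_3\}} .
$$

Finally, the maximal leverage $h_k$ is the largest diagonal entry of the orthogonal projector onto $V_k$.

### 3.2 Error Bounds

**Theorem 1 (Explicit Frobenius Error Bound).** *Under Assumptions 1–5, the following holds with probability at least $1-3n^{-2}$. For every $k\in[N]$, all positive weights and every fit,*

$$
\frac{\|\Delta\|_F^2}{NO}\le C_0\,(T_1+T_2+T_3),
$$

*where $C_0$ is an absolute constant and, with $M=B\vee\|\widehat{\mathcal Y}\|_\infty$,*

$$
T_1=\frac{\kappa r\sigma^2}{p_{\min}}\,\frac{N+O+\log n}{NO},\qquad
T_2=\frac{\kappa\gamma^2\sqrt{r_1}}{p_{\min}^2}\,k^{1-2s},\qquad
T_3=\frac{M^2}{p_{\min}^2}\,\frac{k\log L+r_1\log n}{N}.
$$

*For those $k$ with $h_k\le p_{\min}/(32\log n)$, the term $T_3$ may be omitted.*

The three terms measure outcome noise, spectral truncation and the cost of seeing each unit under a single exposure. Since the statement is simultaneous, $k$ may be chosen from the data.

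ZRY assert that, with probability at least $1-4n^{-2}$,

$$
\frac{\|\Delta\|_F^2}{NO}\le\max\{A_1,A_2,A_3,A_4,A_5\}, \tag{2}
$$

where, in our notation,

$$
\begin{aligned}
A_1&=\frac{\mu_1^2}{p_{\min}}\frac{\log n}{N},\\
A_2&=C\,\frac{(r_1\wedge r_2)^{1/2}r_3^{3/4}}{(r_1r_2)^{1/4}}\frac{p_{\max}}{p_{\min}^2}\,\sigma\sqrt{r_1}\,k^{-\tau_2}\sqrt{\frac{L\log n}{O}},\\
A_3&=C'\Big(\rho+\frac{\mu_1^2(r_1\wedge r_2)r_3^{3/2}}{\mu_0^{3/2}(r_1r_2)^{1/2}p_{\min}^2}\Big)\frac{p_{\max}^2}{p_{\min}^4}\,\sigma^2\frac{\log n}{O},\\
A_4&=C''\,\frac{p_{\max}}{p_{\min}^3}\,\sigma^2\sqrt{r_1}\,k^{-\tau_1}\Big(1+C_5\sqrt{\frac{\log n}{NO}}\Big),\\
A_5&=C'''\,\frac{\rho\,\bar r^2}{p_{\min}^2}\,\frac{(N\vee O)\log n}{NO}.
\end{aligned}
$$

Their main text does not specify the constants or the exponents. We allow any $\tau_1\le2s-1$, any $\tau_2$, and any $C,C',C_5\ge0$. Proposition 2 shows that no larger $\tau_1$ is possible.

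**Theorem 2 (The ZRY Bound).** *Fix $c_0\ge1$ and take*

$$
C''=3C_0c_0\gamma^2/\sigma^2,\qquad C'''=3C_0\big(3c_0\sigma^2+c_0^2\mu_1^2\mu_0^{3/2}\big).
$$

*On the event of Theorem 1, every fit whose weights satisfy $\kappa\le c_0p_{\max}/p_{\min}$ has the following properties.*

*(a) If $\|\widehat{\mathcal Y}\|_\infty\le c_0B$, then*

$$
\frac{\|\Delta\|_F^2}{NO}\le\max\{A_4,A_5,A_6\},\qquad
A_6=C'''\,\frac{(r_1r_2r_3)^{1/2}}{p_{\min}^2}\,\frac{k\log L}{N}.
$$

*Hence (2) holds whenever $A_6\le\max_{j\le5}A_j$, and in particular whenever*

$$
k\le\bar r\;\frac{N\vee O}{O}\;\frac{\log n}{\log L}. \tag{3}
$$

*(b) If $h_k\le p_{\min}/(32\log n)$, then (2) holds with no condition on $\|\widehat{\mathcal Y}\|_\infty$ and no further condition on $k$.*

The weight condition holds with $c_0=1$ if the fitted propensities are trimmed to $[p_{\min},p_{\max}]$. It holds with $c_0=4$ if they are within a factor of two of the true ones. The entry condition holds with $c_0=1$ if the fit itself satisfies Assumption 5. Condition (3) holds whenever $k\le N/O$. In the PFAS analysis of ZRY, $N/O$ exceeds 400 and ten eigenvectors are retained.

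### 3.3 Limits of the Bound

**Proposition 1 (Necessity of the Additional Term).** *Let $L=2$, $r_1=r_2=r_3=1$, $\mu_0=\mu_1=2$, $C_S=\sqrt2$ and $\eta_S=1$, and let every propensity equal $1/2$. For each integer $1\le m\le N/2$ there are a connected graph and a covariate with the following properties.*

*(a) There is a model satisfying Assumptions 1–5, with $\mathcal E=0$, in which the following event has probability at least $1/2$. For all $k\ge m$ and all weights, some global minimizer of $\mathcal L$ satisfies Assumption 5 and has $\|\Delta\|_F^2/(NO)\ge2m/N$, and other global minimizers have arbitrarily large error.*

*(b) Suppose that $m^{2s+1}\le N$. For every estimator and every permitted noise law, there is a model satisfying Assumptions 1–5 in which $\|\Delta\|_F^2/(NO)\ge m/(2N)$ with probability at least $1/4$.*

Zero noise is permitted for every $\sigma$. Part (a) therefore shows that some control of the fitted entries or of the leverage is needed. Taking $m=k\wedge\lfloor N/2\rfloor$ shows that the order $k/N$ of $A_6$ is sharp. At these parameter values, and under the weight condition, (2) holds with suitable constants for all models and all bounded minimizers if and only if $k/N$ is at most a constant multiple of its right side.

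Part (b) shows that changing the estimator does not help. Take $s=2$, $N=m^5$, $k=N$ and $O=N^2$, with any $\tau_1\ge1$ and $\tau_2\ge0$. The right side of (2) is then at most a constant times $(\log N)/N$. Yet every estimator has, in some model, error at least $N^{-4/5}/2$ with probability at least $1/4$.

**Proposition 2 (Sharpness of the Truncation Term).** *For each $s>1$ there are models satisfying Assumptions 1–5, with $L=2$, ranks one, and $\mu_0,\mu_1,C_S,\eta_S$ depending only on $s$, for which the following holds. If $N\ge2k+1$, every $\mathcal X\in\mathcal F_k$ satisfies $\|\mathcal X-\mathcal Y^*\|_F^2/(NO)\ge c(s)k^{1-2s}$, where $c(s)>0$.*

When $N=O\to\infty$ with $k$ fixed, every term of (2) except $A_4$ vanishes. Hence (2) requires $\tau_1\le2s-1$. It also requires $C''$ to grow at least like $\sigma^{-2}$ as $\sigma\to0$, as it does in Theorem 2.

## 4 Discussion

The proof separates the roles of the modeling assumptions. Low rank across outcomes removes noise from the observed entries, while the covariates and eigenvectors allow extrapolation to the counterfactual ones. The accuracy of the propensity model is never used. In particular, Theorem 1 applies with $\kappa=1$ to the unweighted first step of the ZRY procedure.

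Our results have several limitations. Assumptions 1–5 do not constrain the fitted propensities, so Theorem 2 includes a weight condition, which we do not claim is the weakest possible. We treat tensors satisfying (1) and do not prove that projected gradient descent finds one. The theory covers the first $k$ eigenvectors, rather than arbitrary subsets chosen stepwise. Finally, we have not optimized the numerical constants.

## SUPPLEMENTARY MATERIAL

## Supplement A: Proofs of the Theorems

Throughout, $p=p_{\min}$ and $\mathcal R=\mathcal Y^*-\mathcal Y^\circ$.

### A.1 From Sampled Units to All Units

Inequalities of the following type are known for bounded regression classes (Györfi et al. 2002, Chapter 11; Bartlett et al. 2005). Our proof uses a weighted union bound over a countable set, in the manner of Barron and Cover (1991). A quadratic offset takes the place of localization, an idea also found in Liang et al. (2015).

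**Lemma 1.** *Let $V\subseteq\mathbb R^N$ be a fixed subspace of dimension $d$. Let $\Omega$ contain each $i\in[N]$ independently with probability at least $p$, where $p\le1/2$. For $\delta\in(0,1)$, put $t=d\log(5/p)+\log(1/\delta)$. With probability at least $1-\delta$, every $\mathbf x\in\mathbb R^N$ satisfies*

$$
p\|\mathbf x\|^2\le72\big\{\|\mathbf x_\Omega\|^2+\operatorname{dist}(\mathbf x,V)^2+t\|\mathbf x\|_\infty^2\big\}. \tag{4}
$$

*Proof.* Let $\Lambda$ be the set of integer combinations of an orthonormal basis of $V$. For $\mathbf u\in\Lambda$, let $\bar{\mathbf u}$ be $\mathbf u$ with each of its $N$ entries clipped to $[-1,1]$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$
\mathbb E\exp(-\|\bar{\mathbf u}_\Omega\|^2)\le\prod_i\big(1-p\bar u_i^2/2\big)\le\exp(-p\|\bar{\mathbf u}\|^2/2).
$$

By Markov's inequality, the bound

$$
\frac p2\|\bar{\mathbf u}\|^2\le\|\bar{\mathbf u}_\Omega\|^2+\frac p8\|\mathbf u\|^2+t \tag{5}
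$$

fails with probability at most $\exp(-t-p\|\mathbf u\|^2/8)$. The sum of these probabilities over $\Lambda$ is

$$
e^{-t}\Big(\sum_{z\in\mathbb Z}e^{-pz^2/8}\Big)^d\le e^{-t}\big(1+\sqrt{8\pi/p}\big)^d\le e^{-t}(5/p)^d=\delta .
$$

Suppose that (5) holds throughout $\Lambda$. By homogeneity, it suffices to treat $\|\mathbf x\|_\infty=1$. Project $\mathbf x$ onto $V$ and round its basis coefficients. This gives $\mathbf u\in\Lambda$ with

$$
\epsilon:=\|\mathbf x-\mathbf u\|\le\operatorname{dist}(\mathbf x,V)+\sqrt d/2 .
$$

The entries of $\mathbf x$ lie in $[-1,1]$, so $\|\mathbf x-\bar{\mathbf u}\|\le\epsilon$ as well. Put $q=\sqrt{p/8}\le1/4$. Taking square roots in (5) and using the triangle inequality,

$$
2q(\|\mathbf x\|-\epsilon)\le\|\mathbf x_\Omega\|+\epsilon+q(\|\mathbf x\|+\epsilon)+\sqrt t .
$$

Since $1+3q\le2$ and $d\le t$, we obtain

$$
q\|\mathbf x\|\le\|\mathbf x_\Omega\|+2\operatorname{dist}(\mathbf x,V)+2\sqrt t .
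$$

Squaring and applying Cauchy–Schwarz gives (4). ∎

### A.2 Error on the Observed Entries

The next argument is the usual one for reduced-rank least squares; see Bunea et al. (2011). It is deterministic once the operator norm of the noise is bounded, which is why the weights may depend on the data.

**Lemma 2.** *With probability at least $1-n^{-2}$, for all $k$, all weights and every fit,*

$$
\|\Delta^{\rm obs}\|_F^2\le17\kappa\big\{18\,r\sigma^2(N+O+\log n)+\|\mathcal R\|_F^2\big\}.
$$

*Proof.* Rescale the weights so that $1\le w_i\le\kappa$. Put

$$
\mathbf D=\operatorname{diag}(\sqrt{w_i}),\qquad \mathbf E=\mathcal E^{\rm obs},\qquad \mathbf F=\mathbf D(\widehat{\mathcal Y}-\mathcal Y^\circ)^{\rm obs}.
$$

For $\mathcal X\in\mathcal F_k$, the rows of $\mathcal X^{\rm obs}$ are columns of $\mathcal X_{(3)}$. That unfolding factors through an $r_3\times r_1r_2$ matrix, so it has rank at most $r$. Hence $\operatorname{rank}\mathbf F\le2r$. Expanding the squares in (1),

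$$
\|\mathbf F\|_F^2\le2\big\langle\mathbf F,\mathbf D(\mathbf E+\mathcal R^{\rm obs})\big\rangle
\le2\sqrt\kappa\,\|\mathbf F\|_F\big(\sqrt{2r}\,\|\mathbf E\|+\|\mathcal R\|_F\big).
$$

Since $\|\Delta^{\rm obs}\|_F\le\|\mathbf F\|_F+\|\mathcal R\|_F$, it follows that

$$
\|\Delta^{\rm obs}\|_F^2\le\kappa\big(\sqrt{8r}\,\|\mathbf E\|+3\|\mathcal R\|_F\big)^2\le17\kappa\big(r\|\mathbf E\|^2+\|\mathcal R\|_F^2\big).
$$

It remains to bound $\|\mathbf E\|$. The unit spheres of $\mathbb R^N$ and $\mathbb R^O$ have $1/4$-nets with at most $9^N$ and $9^O$ points, and $\|\mathbf E\|\le2\max\mathbf a^\top\mathbf E\mathbf b$ over these nets (Vershynin 2018, Sections 4.2 and 4.4). Given the exposures, the entries of $\mathbf E$ are independent and sub-Gaussian, so $\mathbb P(\mathbf a^\top\mathbf E\mathbf b>y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$. By a union bound, with probability at least $1-n^{-2}$,

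$$
\|\mathbf E\|^2\le8\sigma^2\{(N+O)\log9+2\log n\}\le18\sigma^2(N+O+\log n).\qquad ∎
$$

### A.3 Entry Size and Spectral Truncation

**Lemma 3.** *We have $\|\mathcal Y^*\|_\infty\le B$ and $\|\mathcal R\|_F^2\le NLO\,\gamma^2\sqrt{r_1}\,k^{1-2s}$.*

*Proof.* The identity $\mathcal Y^*_{(1)}=\mathbf U_1\mathcal G_{(1)}(\mathbf U_3\otimes\mathbf U_2)^\top$ and Assumption 5 give

$$
\|\mathcal Y^*\|_\infty\le\|\mathcal G_{(1)}\|\prod_{j=1}^3\|\mathbf U_j\|_{2,\infty}\le B .
$$

The same identity holds for $\mathcal R$ with $\mathbf U_1$ replaced by $(\mathbf I-\boldsymbol\Phi_{1:k}\boldsymbol\Phi_{1:k}^\top)\mathbf S\boldsymbol\eta_S$. By Assumption 4,

$$
\|\mathcal R\|_F^2\le\|\mathcal G_{(1)}\|^2\,\|\boldsymbol\eta_S\|^2\,r_1C_S^2\sum_{j>k}j^{-2s}.
$$

The sum is at most $k^{1-2s}$, and $\|\mathcal G_{(1)}\|^2\le\mu_1^2NLO/\sqrt{r_1}$. ∎

### A.4 Proof of Theorem 1

Apply Lemma 1 with $\delta=n^{-4}$ to each space $V_k$ and each set $\Omega_\ell=\{i:\ell_i=\ell\}$. There are $NL\le n^2$ pairs, so all these conclusions and that of Lemma 2 hold together with probability at least $1-2n^{-2}$. We may enlarge $t$ to $(k+r_1)\log(5/p)+4\log n$.

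For each $(\ell,o)$, use (4) with $\mathbf x=\Delta_{\cdot\ell o}$ and $\Omega=\Omega_\ell$. Since $(\widehat{\mathcal Y}-\mathcal Y^\circ)_{\cdot\ell o}\in V_k$, we have $\operatorname{dist}(\mathbf x,V_k)\le\|\mathcal R_{\cdot\ell o}\|$. Lemma 3 gives $\|\mathbf x\|_\infty\le2M$. Summing over $(\ell,o)$,

$$
p\|\Delta\|_F^2\le72\big\{\|\Delta^{\rm obs}\|_F^2+\|\mathcal R\|_F^2+4M^2OLt\big\}. \tag{6}
$$

The function $y\log(5/y)$ increases on $(0,1]$, and $p\le1/L$. Therefore $pL\log(5/p)\le\log(5L)\le4\log L$, which gives

$$
Lt\le\frac8p\,(k\log L+r_1\log n).
$$

Insert this bound and Lemmas 2 and 3 into (6), and use $L\le1/p$ and $\kappa\ge1$. The result is

$$
\frac{\|\Delta\|_F^2}{NO}\le72\,(306\,T_1+18\,T_2+32\,T_3).
$$

This proves the main assertion with $C_0=72\cdot306$.

*The low-leverage case.* This case is needed only for Theorem 2(b), and the argument is that of Cohen et al. (2013). We use the matrix Chernoff inequality (Tropp 2012). If $\mathbf X_i$ are independent positive semidefinite $d\times d$ matrices with $\|\mathbf X_i\|\le h$, and $\nu=\lambda_{\min}(\sum_i\mathbb E\mathbf X_i)$, then

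$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_i\mathbf X_i\Big)\le\nu/2\Big\}\le d\,e^{-\nu/(8h)} .
$$

Let $k^*$ be the largest $k$ with $h_k\le p/(32\log n)$, if there is one. Let $\mathbf b_i^\top$ be the rows of a matrix whose columns form an orthonormal basis of $V_{k^*}$. Take $\mathbf X_i=\mathbf 1(\ell_i=\ell)\mathbf b_i\mathbf b_i^\top$, for which $h=h_{k^*}$ and $\nu\ge p$. Outside an event of probability at most $LNn^{-4}\le n^{-2}$, we get $p\|\mathbf v\|^2\le2\|\mathbf v_{\Omega_\ell}\|^2$ for all $\ell$ and all $\mathbf v\in V_{k^*}$.

For $k\le k^*$, apply this to the projection of an arbitrary $\mathbf x$ onto $V_k\subseteq V_{k^*}$. The triangle inequality gives

$$
\sqrt{p/2}\,\|\mathbf x\|\le\|\mathbf x_{\Omega_\ell}\|+2\operatorname{dist}(\mathbf x,V_k).
$$

So (4), and hence (6), holds with $t=0$. This removes $T_3$. ∎

### A.5 Proof of Theorem 2

Let $a_4,a_5,a_6$ denote $A_4,A_5,A_6$ without their leading constants. The number $\rho$ is the product of the two smallest of $r_1\wedge k$, $r_2$ and $r_3$. Thus $\rho\ge r_2\wedge r_3\ge1$ and $r_1r_2r_3\le\rho\bar r^2$, so that

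$$
(r_1r_2r_3)^{1/2}\le\rho\bar r. \tag{7}
$$

We have $N+O+\log n\le3(N\vee O)\log n$ and $r\le\rho\bar r^2$. Together with $\kappa\le c_0p_{\max}/p$ and $\tau_1\le2s-1$, these give

$$
T_1\le3c_0\sigma^2a_5,\qquad T_2\le c_0(\gamma^2/\sigma^2)\,a_4 .
$$

In case (b), $T_3$ is absent, and the error is at most $(A_4+A_5)/3$.

In case (a), $M^2\le c_0^2\mu_1^2\mu_0^{3/2}(r_1r_2r_3)^{1/2}$. By (7), $r_1\le\bar r$ and $1/N\le(N\vee O)/(NO)$,

$$
T_3\le c_0^2\mu_1^2\mu_0^{3/2}\,(a_6+a_5).
$$

Hence $C_0(T_1+T_2+T_3)\le(A_4+A_5+A_6)/3\le\max\{A_4,A_5,A_6\}$. Finally, (3) and (7) imply $a_6\le a_5$. ∎

## Supplement B: Counterexamples

In both constructions, all propensities equal $1/2$, and

$$
\mathbf U_2=(1,0)^\top,\qquad \mathbf U_3=\mathbf 1/\sqrt O,\qquad \mathcal G=\sqrt{NO}.
$$

### B.1 Proof of Proposition 1

We alter the tensor on rows about which the data carry no information. Candès and Tao (2010) use the same device for matrix completion.

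*The graph.* Let $I=[m]$, and join two distinct vertices unless both lie in $I$. The degrees are $N-m$ on $I$ and $N-1$ elsewhere. Let $\mathbf g$ be the vector of their square roots. The normalized Laplacian has the following eigenvalues:

- $0$, with eigenvector $\boldsymbol\phi_1=\mathbf g/\|\mathbf g\|$;
- $1$, on the zero-sum vectors supported in $I$;
- $1+1/(N-1)$, on the zero-sum vectors supported outside $I$;
- one remaining eigenvalue, which equals $1+m/(N-1)$ because the trace is $N$.

Thus $\boldsymbol\phi_2,\dots,\boldsymbol\phi_m$ span the zero-sum vectors supported in $I$.

*The tensors.* Take $\mathbf Z=\mathbf 1_{I^c}/\sqrt N$, and put $b=\|\mathbf g\|/\sqrt{N(N-m)}$. Then $\mathbf 1_I/\sqrt N-b\boldsymbol\phi_1$ is a multiple of $\mathbf Z$. Also $b\le\sqrt2$, because $\|\mathbf g\|\le N$.

Let $\boldsymbol\xi\in\mathbb R^N$ equal $1$ outside $I$, and let $\bar\xi$ be its mean over $I$. For some $\eta_Z$,

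$$
\frac{\boldsymbol\xi}{\sqrt N}=\mathbf Z\eta_Z+\sum_{j=1}^mc_j\boldsymbol\phi_j,\qquad
c_1=b\bar\xi,\qquad c_j=\frac{\langle\boldsymbol\xi,\boldsymbol\phi_j\rangle}{\sqrt N}\quad(2\le j\le m).
$$

Set $\mathbf U_1=\boldsymbol\xi/\sqrt N$ and $\mathbf S=\sum_{j\le m}c_j\boldsymbol\phi_j$. The resulting tensor is $\mathcal Y^{\boldsymbol\xi}_{i\ell o}=\xi_i\mathbf 1(\ell=1)$, and it lies in $\mathcal F_k$ for every $k\ge m$.

If $\boldsymbol\xi$ is a sign vector, then Assumption 5 holds with $\mu_0=\mu_1=2$. In that case $|c_1|\le\sqrt2$ and $|c_j|\le\sqrt{m/N}$ for $2\le j\le m$.

Let $J=\{i\in I:\ell_i=2\}$. By symmetry, $|J|\ge m/2$ with probability at least $1/2$. The matrix $(\mathcal Y^{\boldsymbol\xi})^{\rm obs}$ does not depend on $\boldsymbol\xi_J$.

*Part (a).* Let the truth be $\boldsymbol\xi=\mathbf 1$. Then $c_j=0$ for $j\ge2$, so Assumption 4 holds. For every real $y$, the tensor associated with $\mathbf 1-y\mathbf 1_J$ has zero loss and normalized squared error $y^2|J|/N$. Taking $y=2$ gives the first claim, and letting $y\to\infty$ gives the second.

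*Part (b).* Now $\sqrt{m/N}\le m^{-s}$, so every choice of signs satisfies Assumption 4. Draw the signs on $I$ uniformly, independently of the exposures and the noise. Given the exposures and the noise, reversing the signs on $J$ preserves the law of $\boldsymbol\xi$ and leaves the data unchanged. It moves the true tensor by $2\sqrt{|J|O}$ in Frobenius norm.

Any estimate therefore has squared error at least $|J|O$ for at least one member of each such pair. It follows that $\|\Delta\|_F^2/(NO)\ge m/(2N)$ with probability at least $1/4$ on average over $\boldsymbol\xi$, and hence for some fixed $\boldsymbol\xi$. ∎

### B.2 Proof of Proposition 2

Use the cycle on $N$ vertices with its real Fourier eigenbasis, for which $\|\boldsymbol\phi_j\|_\infty\le\sqrt{2/N}$. Let $\mathbf Z=\boldsymbol\phi_1$, $\eta_Z=0$, $\eta_S=1$ and

$$
\mathbf U_1=\mathbf S=a\sum_{j=1}^Nj^{-s}\boldsymbol\phi_j,
$$

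where $a>0$ makes $\|\mathbf U_1\|=1$. With $\zeta$ the Riemann zeta function, $\zeta(2s)^{-1}\le a^2\le1$. Assumptions 4 and 5 hold with $C_S=1$, $\mu_0=2\zeta(s)^2$ and $\mu_1=\mu_0^{3/4}$.

Each of the $O$ vectors $\mathcal Y^*_{\cdot1o}$ equals $\sqrt N\,\mathbf U_1$. The corresponding vectors of any $\mathcal X\in\mathcal F_k$ lie in the span of $\boldsymbol\phi_1,\dots,\boldsymbol\phi_k$. Hence

$$
\frac{\|\mathcal X-\mathcal Y^*\|_F^2}{NO}\ge a^2\sum_{j=k+1}^{2k}j^{-2s}\ge\frac{k^{1-2s}}{4^s\zeta(2s)}.\qquad ∎
$$
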